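# Exact Algorithms and Their Limits for Robust Classification with Bayesian Nets under General Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *conservative updating rule* predicts the class variable of a Bayesian network when some attributes are missing for unknown reasons. Antonucci and Zaffalon proved that its dominance test between two classes is coNP-complete, and solved it in linear time on *s-polyforests*. We extend both results to the comparison of two decisions with arbitrary utilities on the classes. The complexity depends on the numbers $k$ and $q$ of classes that favor the first and the second decision. For $k=1$ and fixed $q$ we give an exact algorithm that is quasi-polynomial on all s-polyforests, and polynomial when the treewidth and the numbers of states are bounded. For a fixed number of classes, it computes lower posterior probabilities within the same bounds. We then determine which recursively enumerable families of structures of bounded in-degree admit polynomial time, for fixed utilities and unrestricted numbers of states, assuming FPT ≠ W[1]. The graph of the missing attributes must have bounded *treewidth* if $k=q=1$, bounded *treedepth* if $k=1<q$, and bounded *size* if $k\ge2$ and $q\ge1$. The first case follows from known results. Under the Satisfiability Hypothesis, lower probabilities require quasi-polynomial time already on chains with three classes.

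*Key words:* Bayesian networks, missing data, conservative updating rule, credal classification, treedepth, parametric optimization.

## 1 Introduction

A classifier based on a Bayesian network is often queried while some attributes are missing. If nothing is known about why they are missing, summing them out is not justified. The *conservative updating rule* (CUR) of de Cooman and Zaffalon [1] instead accepts a conclusion only when it holds for every completion of the observation. It thus yields lower and upper posterior probabilities, and a partial preference among decisions.

Antonucci and Zaffalon [2] studied one such conclusion: that a class is more probable than another. They showed that testing it is coNP-complete, and gave a linear time algorithm for the case in which an auxiliary graph, the *s-network*, is a polyforest. For this test, general results settle the cases in between. Variable elimination [3] handles bounded treewidth, and the theorem of Grohe, Schwentick and Segoufin [4,5] gives a conditional converse.

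These results do not cover the other conclusions of the rule. They do not tell whether a diagnosis is likely enough to be acted upon, nor how to compare two treatments whose outcomes differ on three diseases. Such queries can be rewritten as inferences in credal networks [6]. Those can be approximated efficiently when treewidth and numbers of states are bounded [7], but exact inference is NP-hard even on trees [8]. Two questions therefore remain. To which queries does efficient exact computation on s-polyforests extend? And, for a given query, which structures are tractable?

We answer in terms of the *type* $(k,q)$ of the query, which counts the classes favoring each of the two decisions (Section 2). The test of [2] has type $(1,1)$. Section 3 gives the hardness results. If $k\ge2$, the problem is coNP-complete already for naive Bayes networks. If $k=1$ and $q\ge2$, it is not polynomial on chains with unrestricted numbers of states, unless FPT = W[1]. Sections 4 and 5 develop an exact algorithm for $k=1$. On an s-polyforest with $n$ missing attributes and potentials of at most $D$ entries, it takes time $n^{O(q\log D)}$ times a polynomial in the input size. For bounded $q$ and $D$ this is polynomial, although not linear. The two sides meet in Theorem 13, summarized in Table 1.

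| Type | Example of query | Polynomial exactly for bounded |
|---|---|---|
| $k=q=1$ | dominance between two classes | treewidth (from [3–5]) |
| $k=1$, $q\ge2$ | lower probability above a threshold | treedepth |
| $k\ge2$, $q\ge1$ | upper probability below a threshold | number of vertices |

Table 1. Conditions on the graph of the missing attributes. The family of structures is recursively enumerable and has bounded in-degree, the numbers of states are unrestricted, and FPT ≠ W[1] is assumed. The last two examples refer to three or more classes.

Our tools come from parametric optimization. Maximizing a convex function by listing the vertices of a low-dimensional projection is a known method [9,10]. For projections on a plane, the vertices have been counted for shortest paths [11], for bounded treewidth [12] and for monotone formulas [13]. Barth, Funke and Proissl [14] treat shortest paths in higher dimension. We prove a bound for formulas whose exponent is linear in the dimension.

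The hardness proof for chains adapts a recursive construction of graphs with many parametric shortest paths, due to Carstensen [15] and simplified in [16,17]. A large number of vertices does not by itself make the optimization hard. Our contribution here is to place the vertices exactly on a parabola, so that they all compete for the optimum and can encode a search problem.

Section 6 discusses some consequences and Section 7 concludes. The proofs not given in the text are in Appendix A.

## 2 Setup

### 2.1 Bayesian Networks

We consider Bayesian networks over finite variables. The conditional probabilities are positive rationals, given as full tables, and $N$ denotes the bit length of the input. The class variable $C=A_0$ takes values in $\mathscr C$, and its children are $A_1,\dots,A_m$. The other variables are the *attributes*. Some of them are observed, with joint value $e$, and the rest are missing. A joint value $r$ of the missing attributes is a *completion*.

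A *structure* consists of the directed graph, the class node and the set of missing attributes. It does not fix the numbers of states. For $i=0,\dots,m$, let $F_i$ be the set of missing attributes among $A_i$ and its parents. The *interaction graph* has vertex set $\bigcup_iF_i$, and two vertices are adjacent if some $F_i$ contains both. We write $n$ for its number of vertices, and assume $n\ge2$ in time bounds. Every attribute has at least two states.

The *s-network* of [2] is formed by the arcs that enter some $A_i$ and leave a missing attribute. It is an *s-polyforest* if it has no undirected cycle. Two examples will be used, both with all attributes missing. In the *naive* structure, the only arcs go from $C$ to each attribute. A *chain* also has the arcs $A_i\to A_{i+1}$ for $1\le i<m$.

### 2.2 Robust Classification with Utilities

Given two decisions, let $f(c)$ be the utility of the first minus that of the second when the class is $c$. A function $f:\mathscr C\to\mathbb Q$ is called a *gamble*. CUR prefers the first decision if

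$$\sum_{c\in\mathscr C}f(c)\,p(c|e,r)>0\qquad\text{for every completion } r. \tag{1}$$

We call CCURD($f$) the problem of deciding (1). The gamble has *type* $(k,q)$ if it is positive on $k$ classes and negative on $q$ classes. We assume $k,q\ge1$, since the problem is trivial otherwise.

The problem CCURD of [2] is obtained when $f$ is $1$ on one class, $-1$ on another and $0$ elsewhere. The lower and upper probabilities are

$$\underline p(c|e,*):=\min_rp(c|e,r),\qquad \overline p(c|e,*):=\max_rp(c|e,r).$$

For $0<\tau<1$, the test $\underline p(c|e,*)>\tau$ has type $(1,|\mathscr C|-1)$, and the test $\overline p(c|e,*)<\tau$ has type $(|\mathscr C|-1,1)$.

Fix a class $c_0$ with $f(c_0)>0$. As in [1,2], the tables that do not involve $C$ cancel in posterior ratios, so

$$\frac{p(c|e,r)}{p(c_0|e,r)}=\prod_{i=0}^m\phi_{c,i}(r). \tag{2}$$

Here the *potential* $\phi_{c,i}$ is the ratio between the entries of the table of $A_i$ selected by $(c,e,r)$ and by $(c_0,e,r)$. It depends only on $F_i$. We therefore restrict completions to the vertices of the interaction graph.

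The ratios (2) cannot be optimized separately. As an example, take three classes with prior $(0.6,0.2,0.2)$ and one missing Boolean attribute, which is true with probability $0.5$, $0.9$ and $0.1$ respectively. The first class has lower probability $3/5$. Maximizing the two ratios separately gives only the bound $5/11$, which is below one half.

### 2.3 Graph Parameters and Complexity Assumptions

An *elimination forest* of a graph is a rooted forest on its vertices in which every edge of the graph joins a vertex to one of its ancestors. The *treedepth* is the least $h$ for which some elimination forest has at most $h$ vertices on each root-to-leaf path. Every depth-first search forest is an elimination forest, and a graph of treedepth $h$ has no path on $2^h$ vertices. Hence a family of graphs has bounded treedepth exactly when its paths have bounded length. See [18] for these facts and for tree decompositions and treewidth.

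We use two assumptions. The first is FPT ≠ W[1]. It implies that neither of the following problems can be solved in time $g(\ell)|G|^{O(1)}$ with $g$ computable [19]:

- *Clique*: does the graph $G$ have $\ell$ pairwise adjacent vertices?
- *Perfect Code*: does $G$ have $\ell$ vertices whose closed neighborhoods partition its vertex set?

The second is the *Satisfiability Hypothesis*. In an equivalent form [20], it says that 3SAT on $v$ variables cannot be solved in time $O(2^{v^{1-\epsilon}})$ for any $\epsilon>0$. We do not use the Exponential Time Hypothesis, whose refutation is discussed in [20].

## 3 Hardness of CUR-based Decisions

### 3.1 From Products to Networks

Fix a structure, and a finite domain for each vertex of its interaction graph. A *product* is a function $\prod_{i=0}^m\psi_i$, where $\psi_i$ is a positive rational table on $F_i$. Positive rational functions of single vertices or of edges can be used as factors, because each vertex and each edge lies in some $F_i$. Our reductions produce conditions of the form

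$$\Psi_1(r)+\dots+\Psi_{k'}(r)>\Theta_1(r)+\dots+\Theta_{q'}(r)\qquad\text{for every } r, \tag{3}$$

where all the terms are products, $\Psi_1=1$, $1\le k'\le k$ and $1\le q'\le q$.

Split the classes where $f$ is positive into $k'$ nonempty groups, and those where it is negative into $q'$ nonempty groups. Associate the groups with the terms of (3), putting $c_0$ in the group of $\Psi_1$. If $c$ lies in a group of size $g$ with term $\Xi$, set $\Lambda_c:=\alpha\,\Xi/(g|f(c)|)$, where $\alpha>0$ is the constant that makes $\Lambda_{c_0}=1$. Set $\Lambda_c:=1$ if $f(c)=0$. Then (3) says that $\sum_cf(c)\Lambda_c(r)>0$ for every $r$. It remains to turn the $\Lambda_c$ into normalized probabilities.

**Theorem 1** *Given a structure of bounded in-degree, a gamble $f$ and a condition (3), one can build in polynomial time an instance of CCURD($f$) with that structure which is true if and only if (3) holds. Each domain gains at most one state, and the attributes outside the interaction graph are Boolean.*

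### 3.2 Several Favorable Classes

The next reduction encodes an equality between products, in the spirit of the partition reductions used for credal networks [8].

**Theorem 2** *For every gamble $f$ of type $(k,q)$ with $k\ge2$, CCURD($f$) is coNP-complete, even on naive structures with Boolean attributes.*

**Proof of Theorem 2** A completion violating (1) can be checked in polynomial time, so the problem is in coNP.

Consider the NP-complete problem of deciding whether some of the sets $S_1,\dots,S_m$ partition a universe $U$ [21]. Assign the first $|U|$ primes to the elements of $U$, and let $\omega(S)$ be the product of the primes of $S$. For $r\in\{0,1\}^m$ put
$$Y(r):=\omega(U)^{-1}\prod_i\omega(S_i)^{r_i}.$$
The selected sets partition $U$ exactly when $Y(r)=1$. Thus there is no partition if and only if

$$1+Y(r)^2>2Y(r)\qquad\text{for every } r. \tag{4}$$

This has the form (3), and each $\Lambda_c$ is a constant times a product $\prod_ig_{c,i}(r_i)$. Take $p(r_i|c)$ proportional to $g_{c,i}(r_i)$. Take $p(c)$ proportional to $\sum_r\Lambda_c(r)$, which factorizes and is easy to compute. Then $p(c,r)$ is a constant multiple of $\Lambda_c(r)$, so (1) is equivalent to (4). □

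The gamble $(1,1,-1)$ tests whether the third class has upper probability below $1/2$. This gives the following.

**Corollary 3** *Computing upper probabilities is NP-hard on naive structures with three classes and Boolean attributes.*

### 3.3 One Favorable Class

We first build layered graphs whose paths project on or above a parabola.

**Definition 4** *A* strip *is a directed graph whose vertices are arranged in layers, with arcs only from each layer to the next. Each arc carries two rational weights $a$ and $b$. A* route *is a path from the first layer to the last. Its weights $a$ and $b$ are the sums over its arcs, and its* excess *is $\gamma:=b-a^2$.*

Concatenate $s$ strips and divide all their weights by $s$. If the parts of a route had weights $a_h$ and excesses $\gamma_h$ before the division, the route has weight $a=\frac1s\sum_ha_h$ and excess

$$\gamma=\frac1s\sum_h\gamma_h+\frac1{s^2}\sum_{h<h'}(a_h-a_{h'})^2. \tag{5}$$

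Fix integers $Z\ge2$ and $\ell\ge1$, and put $H:=\ell Z$ and $\delta_i:=(48H)^{-i}$. A *digit* is an element of $\{0,\dots,Z-1\}$. For a string $z$ of $i$ digits, put $X(z):=\sum_{j\le i}z_j\delta_j\in[0,1)$. The values of distinct strings of length $i$ differ by at least $\delta_i$.

In the strips below, every layer is a copy of $\{0,\dots,H\}$. Some of the steps between consecutive layers are *links*. Each link has a *level*, and each of its arcs is labelled with a digit.

**Theorem 5** *For $0\le i\le\ell$ and rational $\kappa$ with $|\kappa|\le4\delta_{i+1}$, there is a strip $U_i(\kappa)$ with fewer than $2\cdot4^i$ steps, having links of each level $1,\dots,i$, with the following properties. Call a route* exact *for $(\rho,z)$ if it starts and ends at $\rho$, uses the digit $z_j$ at every link of level $j$, and has $a=X(z)+\kappa\rho$ and $\gamma=0$.*

*(i) Every route is exact for some $(\rho,z)$, or has $\gamma\ge\delta_i^2/16$.*

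*(ii) There is an exact route for every string $z$ of length $i$ and every $0\le\rho\le H-iZ$.*

**Proof of Theorem 5** The strip $U_0(\kappa)$ has one step, with arcs $\rho\to\rho$ of weights $a=\kappa\rho$ and $b=(\kappa\rho)^2$. All its routes are exact.

Let $i\ge1$. Put $\kappa_1:=2\kappa-2\delta_i$ and $\kappa_2:=2\delta_i$. Both are at most $4\delta_i$ in absolute value. Form a strip $V$ by concatenating $U_{i-1}(\kappa_1)$ with halved weights, a link of level $i$, and $U_{i-1}(\kappa_2)$ with halved weights. For each $\rho$ and each digit $x$ with $\rho+x\le H$, the link has an arc $\rho\to\rho+x$, labelled $x$, with weights
$$a=0,\qquad b=-t^2/4,\qquad\text{where } t:=\kappa_1\rho-\kappa_2(\rho+x).$$
Note that $|t|\le6H\delta_i=\delta_{i-1}/8$. By (5), a route of $V$ has excess

$$\gamma=\frac{\gamma_1+\gamma_2}2+\frac{(a_1-a_2)^2-t^2}4,$$

where $\gamma_1,\gamma_2\ge0$ by induction. There are three cases.

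- One of the two parts is not exact. Then $\gamma\ge\delta_{i-1}^2/32-\delta_{i-1}^2/256\ge\delta_{i-1}^2/64$.
- The parts are exact for $(\rho,z)$ and $(\rho+x,z')$ with $z\ne z'$. Then $|a_1-a_2|=|X(z)-X(z')+t|\ge7\delta_{i-1}/8$, and again $\gamma\ge\delta_{i-1}^2/64$.
- The parts are exact for $(\rho,z)$ and $(\rho+x,z)$. Then $a_1-a_2=t$, so $\gamma=0$. Moreover $a=X(z)+\delta_ix+\kappa\rho=X(zx)+\kappa\rho$. We call such a route *good* for $(\rho,zx)$.

Let $U_i(\kappa)$ be $V$ followed by its mirror image, with all weights halved. The mirror image is obtained by reversing every arc, keeping its weights and its digit.

If one half of a route is not good, (5) gives $\gamma\ge\delta_{i-1}^2/128\ge\delta_i^2/16$. Otherwise the first half is good for some $(\rho,z)$, and the second, read backwards, is good for some $(\rho',z')$. They meet at $\rho+z_i=\rho'+z'_i$. If $z\ne z'$, their weights $a$ differ by at least $\delta_i-|\kappa|H\ge\delta_i/2$, so $\gamma\ge\delta_i^2/16$. If $z=z'$, then $\rho=\rho'$ and the route is exact. This proves (i).

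For (ii), both $\rho$ and $\rho+z_i$ are at most $H-(i-1)Z$. By induction $V$ has a good route for $(\rho,z)$, and we follow it with its mirror image.

Finally, the number of steps satisfies $L_0=1$ and $L_i=4L_{i-1}+2$. Hence $L_i=(5\cdot4^i-2)/3<2\cdot4^i$. □

The weights in $U_\ell(0)$ have $O(\ell\log H)$ bits and absolute value at most one.

We use these strips to encode the following *box problem*. The unknowns are digits. A *box* lists a set of allowed digits for each unknown, and a *constraint* is a union of boxes. The question is whether some assignment lies in all the constraints.

**Theorem 6** *Suppose that we are given:*

- *a box problem with $u\ell$ unknowns in $\{0,\dots,Z-1\}$ and $s$ constraints, each a union of $M$ boxes;*
- *a gamble $f$ with $q\ge2u$;*
- *a structure of bounded in-degree, and a path on $2su4^\ell$ vertices in its interaction graph.*

*In time polynomial in these data, one can build an instance of CCURD($f$) with that structure which is true if and only if the box problem has no solution. Each attribute has at most $(\ell Z+1)M+1$ states.*

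**Proof of Theorem 6** Arrange the unknowns in $u$ strings $z^1,\dots,z^u$ of length $\ell$. We build a layered graph with layers $\{0,\dots,H\}\times\{1,\dots,M\}$, whose arcs carry $u$ pairs of weights $(a^j,b^j)$.

For each constraint, concatenate $u$ copies of $U_\ell(0)$ acting on the first coordinate. The second coordinate stays fixed along these copies and names a box of the constraint. In the $j$-th copy, keep an arc of a link of level $i$ only if that box allows its digit for $z^j_i$. The weights of the $j$-th copy, divided by $s$, go to the pair $(a^j,b^j)$, and its other weights are zero. Join the parts of consecutive constraints by a step containing all possible arcs, with zero weights. There are at most $2su4^\ell$ layers.

Put $\gamma^j:=b^j-(a^j)^2$ and $\varepsilon:=\delta_\ell^2/(16s^2)$. By (5) and Theorem 5(i), every route has $\gamma^j=0$ or $\gamma^j\ge\varepsilon$. The first case holds exactly when its parts in the $s$ copies of index $j$ are exact with a common string, and then $a^j\in[0,1)$. Together with Theorem 5(ii), this shows that the box problem has a solution if and only if some route has $\gamma^1=\dots=\gamma^u=0$.

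We now pass to products. Identify the layers with the domains of consecutive vertices of the given path. The remaining vertices are Boolean and play no role. Put $\eta:=\varepsilon/u$ and $\theta:=\eta^2\varepsilon\le1$.

For each $j$ and each sign we define a product $\Theta_j^\pm$, with one factor per step. On an arc, this factor is a rational approximation of $\exp(\pm\eta a^j-\eta^2b^j/2)$. Polynomially many bits suffice to keep the total multiplicative error along a route within $\exp(\pm\theta/(24u))$. On a pair of states that is not an arc, the factor is a positive number so small that any sequence of states using the pair has $\Theta_j^\pm\le1/2$. Let $T$ be the sum of the $2u$ products. A sequence that is not a route has $T\le u$.

Before rounding, a route has
$$\Theta_j^++\Theta_j^-=2\cosh(\eta a^j)\exp(-\eta^2b^j/2).$$
Recall that $x^2/2-x^4/12\le\ln\cosh x\le x^2/2$. Hence this sum is at most $2\exp(-\eta^2\gamma^j/2)$. When $\gamma^j=0$, it is at least $2\exp(-\eta^4/12)\ge2\exp(-\theta/(12u))$.

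If the box problem has a solution, some route therefore has
$$T\ge2u\,e^{-\theta/(8u)}\ge2u-\theta/4.$$
If it has none, every route has
$$T\le e^{\theta/(24u)}\bigl(2u-2+2e^{-\theta/2}\bigr)\le\Bigl(1+\frac\theta{12u}\Bigr)\Bigl(2u-\frac{3\theta}4\Bigr)\le2u-\frac{7\theta}{12}.$$
So there is no solution exactly when $1>T(r)/(2u-\theta/2)$ for every $r$. This has the form (3), and Theorem 1 completes the proof. □

**Corollary 7** *Fix a gamble $f$ of type $(1,q)$ with $q\ge2$, and consider CCURD($f$) on chains with unrestricted numbers of states.*

*(i) If FPT ≠ W[1], the problem has no polynomial time algorithm.*

*(ii) Under the Satisfiability Hypothesis, it has no algorithm running in time $2^{O((\log N)^{2-\epsilon})}$, for any $\epsilon>0$.*

*The same holds for computing lower probabilities on chains with three classes.*

**Proof of Corollary 7** Clique on a graph with $Z$ vertices is a box problem with $u=1$ and $s=\binom\ell2$. The constraint "$z_i$ and $z_{i'}$ are adjacent" is a union of $Z$ boxes, one for each value of $z_i$. Theorem 6 gives a chain whose length depends only on $\ell$, with polynomially many states per attribute. This proves (i).

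For (ii), take a 3SAT instance with $v$ variables and $O(v^3)$ clauses. Put $u=1$, $\ell=\lceil\sqrt v\rceil$ and $Z=2^\ell$, and let each digit encode $\ell$ Boolean variables. A clause is a union of three boxes. The resulting instance has $N=2^{O(\sqrt v)}$, so the supposed algorithm, with $\epsilon<1$, would solve 3SAT in time $2^{O(v^{1-\epsilon/2})}$.

The last assertion follows by taking $f=(1,-1,-1)$. □

## 4 Formulas for the Completions

We now turn to algorithms for gambles of type $(1,q)$. The first step is to describe all the completions by a shallow formula.

### 4.1 Basic Definitions

Introduce an indeterminate $y_{i,x}$ for each $i=0,\dots,m$ and each joint state $x$ of $F_i$. A completion $r$ corresponds to the monomial $\prod_iy_{i,r|F_i}$, from which it can be read off. Let $P$ be the sum of these monomials.

**Definition 8** *A* formula *is a rooted binary tree whose leaves are monomials with coefficient one and whose inner nodes are labelled $+$ or $\times$. Its nodes are called* gates*. The* height *of a gate is its largest distance from a leaf below it, and the* depth *of the formula is the height of its root.*

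The *weight* $W$ of an elimination forest of the interaction graph is the largest number of joint states of the vertices on a root-to-leaf path.

### 4.2 Elimination Forests Give Shallow Formulas

The following combines recursive conditioning [22] with Brent's balancing of formulas [23].

**Theorem 9** *Given an elimination forest of weight $W$, a formula for $P$ of depth $O(\log(nW))$ can be built in time polynomial in $N$ and $W$.*

## 5 Solving Problems with One Favorable Class

Let $f$ be positive only on $c_0$, and negative on $c_1,\dots,c_q$. Multiply the potential $\phi_{c_j,0}$ by $|f(c_j)|/f(c_0)$. By (2), condition (1) then becomes $\max_r\Phi(r)<1$, where

$$\Phi(r):=\sum_{j=1}^q\prod_{i=0}^m\phi_{c_j,i}(r). \tag{6}$$

If $f$ is $1$ on $c_0$ and $-1$ elsewhere, then $\underline p(c_0|e,*)=1/(1+\max_r\Phi(r))$. Both tasks thus amount to maximizing $\Phi$, which is a convex function of the logarithms of its $q$ terms.

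### 5.1 Counting the Runs of a Formula

Give each indeterminate a vector in $\mathbb Q^q$, and each monomial the sum of the vectors of its factors. A direction $\lambda\in\mathbb R^q$ defines an evaluation of a formula, as follows.

- A leaf returns its monomial.
- A $\times$ gate returns the product of its inputs.
- A $+$ gate returns the input whose vector has the larger inner product with $\lambda$, choosing the left one in a tie.

By induction, each gate returns a monomial of its polynomial that maximizes this inner product.

A *run* of a set of gates is the list of choices that some $\lambda$ produces at the $+$ gates at or below them. A run of the formula is a run of its root.

**Theorem 10** *A formula of depth $\Delta$ has at most $8^{q\Delta}$ runs. They can be listed in time $8^{q\Delta}$ times a polynomial in the size of the formula and of the vectors.*

### 5.2 Solution Algorithm

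The natural vectors consist of logarithms of potentials, which are irrational. They can be rounded without affecting the answer. Let $Q$ be the product of the denominators of all the entries of the potentials in (6). Let $K$ be $q$ times the product of all their numerators. Both numbers have polynomially many bits.

**Algorithm 1** *Exact maximization of $\Phi$. The input consists of the potentials in (6) and an elimination forest.*

1. Build the formula of Theorem 9.
2. Give $y_{i,x}$ a rational vector whose $j$-th coordinate is within $1/(8(m+1)QK)$ of $\ln\phi_{c_j,i}(x)$.
3. List the runs of the formula.
4. For each run, evaluate $\Phi$ exactly at the completion returned by the root.
5. Return the largest value found.

**Theorem 11** *Given an elimination forest of weight $W$, Algorithm 1 returns $\max_r\Phi(r)$ exactly, in $N^{O(1)}(nW)^{O(q)}$ bit operations. It therefore decides CCURD($f$) for every gamble of type $(1,q)$, and computes lower probabilities with $q=|\mathscr C|-1$.*

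Suitable forests can be found efficiently in the following cases.

**Corollary 12** *The problems of Theorem 11 can be solved:*

*(i) on s-polyforests, in time $N^{O(1)}n^{O(q\log D)}$, where $D$ is the largest number of joint states of a set $F_i$;*

*(ii) on interaction graphs of treewidth at most a fixed $w\ge1$, with at most $d$ states per vertex, in time $N^{O(1)}n^{O(qw\log d)}$;*

*(iii) on interaction graphs of bounded treedepth, with arbitrary numbers of states, in time $N^{O(q)}$.*

For fixed $q$, the bound in (i) is at most $2^{O((\log N)^2)}$. By Corollary 7, when $q\ge2$ the power $2$ cannot be lowered under the Satisfiability Hypothesis.

Theorem 6 also accounts for the product $q\log D\log n$ in the exponent. A CNF formula with $v=u\ell b$ variables and $s$ clauses is a box problem with $Z=2^b$ and $M=u\ell$. If $\ell\ge\log(su)$ and $b\ge\log(u\ell)$, the resulting chain has $q=2u$, $\log n=O(\ell)$ and $\log D=O(b)$. On these instances the bound in (i) is $2^{O(v)}$, which matches exhaustive search up to a constant in the exponent.

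### 5.3 The Tractable Structures

We can now state the classification announced in Table 1.

**Theorem 13** *Assume FPT ≠ W[1]. Fix a gamble $f$ of type $(k,q)$ and a recursively enumerable family $\mathscr K$ of structures of bounded in-degree. Consider CCURD($f$) on networks with structure in $\mathscr K$ and unrestricted numbers of states. It is solvable in polynomial time if and only if the interaction graphs of $\mathscr K$ have*

*(i) bounded treewidth, when $k=q=1$;*

*(ii) bounded treedepth, when $k=1$ and $q\ge2$;*

*(iii) a bounded number of vertices, when $k\ge2$.*

Case (i) is a translation of known results [3–5]. The sufficiency of the three conditions needs no complexity assumption.

## 6 Some Comments about CUR-based Decisions

The two directions of a comparison can differ in complexity. Consider a fixed number of classes, at least three, and a classifier that may abstain at a fixed cost. Announcing a class is preferred to abstaining when its lower probability exceeds a threshold. On s-polyforests with bounded tables, Corollary 12 decides this in polynomial time. The reverse preference concerns the upper probability, and is coNP-complete.

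More generally, suppose that $f$ takes both signs and is nonzero on at least three classes. Then Theorem 2 applies to $f$ or to $-f$. Unless P = NP, type $(1,1)$ is thus the only one for which both directions are polynomial on s-polyforests.

Antonucci and Zaffalon [2] proposed extending their algorithm to the *conservative inference rule* [24], under which some attributes are missing at random and are summed out. An exact polynomial extension is impossible unless P = NP, even with one such attribute.

**Corollary 14** *Under the conservative inference rule, dominance between two classes is coNP-hard on s-polyforests with Boolean variables and a single attribute missing at random.*

**Proof of Corollary 14** Apply Theorem 2 to $f=(1,1,-1,-1)$. Read the four classes as the joint states of a Boolean class $C$ and a Boolean child $B$ of $C$, with the sign of $f$ determined by $C$. Every other attribute has parents $C$ and $B$, so the arcs of the s-network form a star. With $B$ summed out, dominance is condition (1). □

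The parabola also has a use outside classification. In stochastic routing, each arc has a mean and a variance, and one seeks a path minimizing its mean plus its standard deviation. The method of Nikolova, Kelner, Brand and Mitzenmacher [10] solves this in quasi-polynomial time, and leaves open whether polynomial time is possible.

**Corollary 15** *If FPT ≠ W[1], no polynomial time algorithm finds a path between two given vertices that minimizes the total mean plus the square root of the total variance. This holds for acyclic digraphs with positive rational means and variances.*

## 7 Conclusions

Efficient exact computation with conservative updating extends from dominance between two classes to every comparison with one favorable class, and in particular to lower probabilities. The algorithm is polynomial on s-polyforests with bounded tables and a bounded number of classes. When the numbers of states are unrestricted, Theorem 13 gives the exact limit for every fixed gamble, for recursively enumerable families of bounded in-degree and assuming FPT ≠ W[1].

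Two questions are left open. One is the classification for unbounded in-degree, where large tables may themselves pay for the computation. The other is whether lower probabilities can be computed in nearly linear time on Boolean chains with three classes.

## A Proofs and Lemmas

**Proof of Theorem 1** Write $\Lambda_c=\prod_i\psi_{c,i}$. Let $J\ge1$ bound all the entries of these tables, and let $d$ bound the sizes of the domains. Put $\nu:=1/(2dJ)$. Choose a rational $0<\mu\le\nu/2$, with polynomially many bits, such that

$$\frac{2\mu}\nu\,J^{m+1}\sum_{c\ne c_0}|f(c)|<f(c_0). \tag{A.1}$$

Give each missing child of $C$ a new state $\bot$, and call its other states *regular*. Each observed child has one regular state, which is the observed one, and the state $\bot$. Extend every $\psi_{c,i}$ by the value $1$ on arguments containing $\bot$.

For $i\ge1$, give each regular state of $A_i$ probability $\mu$ under $c_0$, and probability $\nu\psi_{c,i}$ under $c\ne c_0$. The remaining mass goes to $\bot$, and lies between $1/2$ and $1$. Given the parents of $C$, let the probability of $c_0$ be proportional to $1$, and that of $c\ne c_0$ to $(\mu/\nu)^m\psi_{c,0}$. All the other tables are uniform. The tables have polynomial size because the in-degree is bounded.

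If a completion contains no $\bot$, the ratio (2) equals $\Lambda_c(r)$. For such completions the inequalities in (1) and (3) are equivalent. If it contains $j\ge1$ states $\bot$, the ratio for $c\ne c_0$ is at most $(2\mu/\nu)^jJ^{m+1}$. The inequality in (1) then holds by (A.1). □

**Proof of Theorem 9** Each nonempty $F_i$ is a clique, so it lies on a root-to-leaf path. Attach $i$ to the deepest vertex of $F_i$. For a vertex $v$ and a joint state $\sigma$ of its proper ancestors, define

$$P_{v,\sigma}:=\sum_{x}\ \prod_{i\text{ attached to }v}y_{i,(\sigma,x)|F_i}\ \prod_{v'\text{ child of }v}P_{v',(\sigma,x)},$$

where $x$ ranges over the states of $v$, and children refer to the forest. By distributivity, $P$ is the product of these polynomials over the roots, times the indeterminates of the empty sets $F_i$. Regard the first product in the display as a single leaf. This gives a formula with $S\le nW+1$ leaves.

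To balance a formula with $S\ge2$ leaves, choose a subformula $G$ with between $S/3$ and $2S/3$ leaves. The formula equals $G_1\times G+G_0$. Here $G_1$ is the product of the other inputs of the $\times$ gates above $G$, or $1$ if there are none. The formula $G_0$ is obtained by setting $G$ to zero and simplifying, and is omitted if it vanishes. Each of $G$, $G_0$ and $G_1$ has at most $2S/3$ leaves. Balancing them recursively gives depth $O(\log S)$, in polynomial time. □

The next lemma identifies a region by a few constraints that determine one of its points, a standard device in computational geometry.

**Lemma 16** *Let $\mathscr G$ be a set of at most $2q$ gates. If every subset of at most $q$ of them has at most $B$ runs, then $\mathscr G$ has at most $4^qB$ runs.*

**Proof of Lemma 16** A run $\sigma$ of a single gate fixes the monomials returned at and below it. The directions that produce $\sigma$ are therefore the solutions of finitely many homogeneous linear inequalities. These are weak for choices of a left input and strict for choices of a right input.

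Replace each "$>0$" by "$\ge1$", obtaining a closed polyhedron $\Pi(\sigma)$. Every point of $\Pi(\sigma)$ produces $\sigma$. Conversely, if $\lambda$ produces $\sigma$, then all sufficiently large multiples of $\lambda$ lie in $\Pi(\sigma)$.

Let $(\sigma_g)_{g\in\mathscr G}$ be a run of $\mathscr G$. The polyhedron $\bigcap_g\Pi(\sigma_g)$ is then nonempty. Let $\lambda^*$ be its unique point of least Euclidean norm. By the optimality conditions, $\lambda^*$ is a nonnegative combination of the normals of the inequalities that are tight at $\lambda^*$. By Carathéodory's theorem for cones, at most $q$ of these normals suffice.

The optimality conditions are also sufficient. Hence $\lambda^*$ is the point of least norm of $\bigcap_{g\in\mathscr G'}\Pi(\sigma_g)$ for some $\mathscr G'\subseteq\mathscr G$ with $|\mathscr G'|\le q$. The set $\mathscr G'$ and its run thus determine $\lambda^*$, which in turn produces the whole run of $\mathscr G$. There are at most $4^q$ choices of $\mathscr G'$, and at most $B$ runs for each. □

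**Proof of Theorem 10** Let $B_h$ be the largest number of runs of a set of at most $q$ gates of height at most $h$. Then $B_0=1$.

Take at most $q$ gates of height at most $h+1$. Their inputs are at most $2q$ gates of height at most $h$, which have at most $4^qB_h$ runs by Lemma 16. Each of the given gates adds at most one binary choice. So $B_{h+1}\le8^qB_h$, and the root has at most $8^{q\Delta}$ runs.

To list them, process the $+$ gates in order of height. Maintain all the lists of choices, at the gates processed so far, that some $\lambda$ produces. Extend each list in the two possible ways, and test each extension by linear programming, using the polyhedra of Lemma 16. Distinct surviving lists extend to distinct runs, so there are never more than $8^{q\Delta}$ of them. □

**Proof of Theorem 11** Let $v(r)\in\mathbb Q^q$ be the vector of the monomial of $r$. Put $g(v):=\sum_j\exp(v_j)$ and $\zeta:=1/(8QK)$.

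Every value of $\Phi$ is a multiple of $1/Q$ and is at most $K$. Each $v_j(r)$ is within $\zeta$ of the logarithm of the $j$-th term of (6). Hence
$$|g(v(r))-\Phi(r)|\le K(e^\zeta-1)\le\frac1{4Q}.$$
It follows that every maximizer of $g(v(r))$ also maximizes $\Phi$.

Let $r^*$ maximize $g(v(r))$, and let $\lambda$ be the gradient of $g$ at $v(r^*)$. The run produced by $\lambda$ returns a completion $r$ with $\lambda\cdot v(r)\ge\lambda\cdot v(r^*)$. By convexity,
$$g(v(r))\ge g(v(r^*))+\lambda\cdot\bigl(v(r)-v(r^*)\bigr)\ge g(v(r^*)).$$
So $r$ maximizes $\Phi$, and it is examined in step 4.

Step 2 computes logarithms to polynomially many bits, which takes polynomial time. The time bound now follows from Theorems 9 and 10. □

**Proof of Corollary 12** Suppose that we have a tree decomposition whose bags have at most $D\ge2$ joint states. Removing a suitable bag leaves components with at most half of the vertices each. Place the vertices of that bag on a path, and attach below it the forests built recursively for the components. This gives an elimination forest with $W\le D^{1+\log_2n}$, so $(nW)^{O(q)}=n^{O(q\log D)}$.

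For (i), consider the bipartite graph joining each index $i$ to the elements of $F_i$. It is a subgraph of the graph obtained from the s-network by splitting each $A_i$ into two adjacent nodes, one for its incoming arcs and one for its outgoing arcs. It is therefore a forest. Give index $i$ the bag $F_i$ and each vertex $v$ the bag $\{v\}$, and join the components into a tree. This is a tree decomposition with the required $D$.

For (ii), a decomposition of width $w$ can be found in polynomial time [25], and we take $D=d^{w+1}$.

For (iii), a depth-first search forest has bounded depth, so $W=N^{O(1)}$. □

**Proof of Theorem 13** The conditions are sufficient. For (i), use variable elimination [3,25] to maximize the single product in (6). For (ii), use Corollary 12(iii). For (iii), enumerate the completions. We now prove that they are necessary.

(i) We use the following theorem [4,5]. If FPT ≠ W[1] and a recursively enumerable family of graphs has unbounded treewidth, then binary constraint satisfaction on these graphs is not fixed-parameter tractable in the number of variables.

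Take such an instance on an interaction graph of $\mathscr K$, and find a corresponding structure by enumeration. The time needed depends only on the graph. Let $\Theta_1$ be twice the product, over the edges, of a factor equal to $1$ if the constraint on the edge holds and to $1/4$ otherwise. The instance is unsatisfiable exactly when $1>\Theta_1(r)$ for every $r$. By Theorem 1, a polynomial algorithm for CCURD($f$) would contradict the quoted theorem.

(ii) If the treedepth is unbounded, the interaction graphs contain arbitrarily long paths. Given a Clique instance $(G,\ell)$, enumerate $\mathscr K$ until a structure with a path on $2\ell^24^\ell$ vertices is found. The time needed and the size of the structure are computable functions of $\ell$. Apply Theorem 6 to the box problem used in Corollary 7(i). A polynomial algorithm for CCURD($f$) would then solve Clique in time $g(\ell)|G|^{O(1)}$.

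(iii) Suppose that the number of vertices is unbounded. Given a Perfect Code instance $(G,\ell)$, find by enumeration a structure whose interaction graph has at least $\ell$ vertices. Let $\ell$ of them range over the vertices of $G$, and let the others be Boolean. With $\omega$ as in the proof of Theorem 2, put
$$Y(r):=\omega(V(G))^{-1}\prod_{i=1}^\ell\omega(S_{r_i}),$$
where $S_v$ is the closed neighborhood of $v$. There is no perfect code of size $\ell$ exactly when (4) holds. By Theorem 1, a polynomial algorithm for CCURD($f$) would solve Perfect Code in time $g(\ell)|G|^{O(1)}$. □

**Proof of Corollary 15** Take the layered graph built in the proof of Theorem 6 for a Clique instance, with $u=1$. Add a source and a sink, joined to the first and last layers by arcs of zero weights. If the sink is unreachable, there is no clique. Otherwise let $L$ be the number of steps, and put $\xi:=\varepsilon/(32L^3)$.

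Give an arc with weights $(a,b)$ the variance $1/L+\xi a$ and the mean $1-\xi a/2+\xi^2b/8$. Both are positive, since $|a|,|b|\le1$.

For $|x|\le1/2$ we have $|\sqrt{1+x}-1-x/2+x^2/8|\le|x|^3$. The objective of a route of excess $\gamma$ therefore differs from $L+1+\xi^2\gamma/8$ by at most $\xi^3L^3=\xi^2\varepsilon/32$. Every route has $\gamma=0$ or $\gamma\ge\varepsilon$. Hence an optimal route has $\gamma=0$ if and only if the clique exists, and a polynomial algorithm would solve Clique in time $g(\ell)|G|^{O(1)}$. □
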